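\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}. }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Optimal control of the noise coefficient in rough differential
equations: an exact existence criterion under oscillation constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study differential equations in which a control $u$ enters the coefficient
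of $dg_t$. The driver $g$ is either an arbitrary continuous real function or a
weakly geometric rough path of any order, and the coefficients are bounded and
sufficiently regular. The control ranges over a compact class defined by a
convex constraint on its oscillations, such as a modulus of continuity or a
variation bound. We prove that optimal controls (relaxed in the drift) exist for
all such equations and all continuous costs if and only if the linear map
$u\mapsto\int u\,d\gamma$, on the controls of bounded variation in the class, is
continuous at $0$ for the uniform norm. Here $\gamma$ is $g$, together with its
iterated integrals in the rough case. For a $\mu$-H\"older ball, $0<\mu<1$, the
criterion reads $\gamma\in W^{1-\mu,1}$. It also covers cases in which the
driver has infinite $p$-variation for every $p$ and the controls are not
H\"older continuous.
\end{abstract}

\section{Introduction}

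In pathwise control one fixes a realization $g$ of the noise, for instance a
fractional Brownian path, and optimizes a deterministic system driven by it.
Since $g$ usually has infinite variation, a control acting on the coefficient of
$dg_t$ may produce a large effect by small and fast oscillations. Some
constraint on these oscillations is needed, and one would like to know which
constraints suffice.

Earlier work falls into two groups.
\begin{enumerate}
\item In the first group only the drift is controlled. Mazliak and Nourdin
\cite{MN} proved that an optimal relaxed control exists when $g$ is real and
H\"older continuous of index $\beta>1/2$. Rough drivers were treated by Diehl,
Friz and Gassiat \cite{DFG} and, with relaxed controls, by Chakraborty, Honnappa
and Tindel \cite{CHT}.
\item In the second group the noise coefficient is controlled too. Theorem 4 of
\cite{MN} gives an optimal control in a $\mu$-H\"older ball when $\mu>1-\beta$,
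and that paper asks how to deal with less regular controls. Without any
constraint the problem typically degenerates \cite[Remark 11]{DFG}. For a
$p$-rough path, Allan and Cohen \cite{AC} ($2\le p<3$) and Cass, Crisan and
Iannucci \cite{CCI} (non-integer $p>2$) use continuous controls of finite
$p/\lfloor p\rfloor$-variation and penalize their irregularity. These are all
sufficient conditions, and they lie in the range where Young's inequality
\cite{young} applies to the pair $(u,g)$.
\end{enumerate}

Our state equation in $\R^n$ is
\begin{equation}\label{eq}
x_t=x_0+\int_0^t\sigma(x_s,u_s)\,dg_s
+\int_0^t\!\int_V b(s,x_s,u_s,\xi)\,q_s(d\xi)\,ds,\qquad t\in[0,T].
\end{equation}
It contains a relaxed control $q$, as in the first group, and a control $u$
whose coordinates belong to a class $\K$, as in the second. The classes we allow
(Definition \ref{class}) are compact and are given by a convex constraint on
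oscillations. They may contain discontinuous functions.

\medskip
\noindent{\bf Problem}: for which pairs $(g,\K)$ can (\ref{eq}) be given a
meaning in such a way that every continuous cost has a minimizer?
\medskip

We solve it when $g$ is any continuous real function, and when $g$ is any weakly
geometric $p$-rough path. Let $\gamma$ be $g-g_0$ in the first case, and the
path formed by $g-g_0$ and its iterated integrals up to order $\lfloor p\rfloor$
in the second. Put
\begin{equation}\label{lambda}
\lambda(\eta)=\sup\Big\{\Big|\int_0^Tv\,d\gamma\Big|:\ v\in\K
\mbox{ of bounded variation},\ |v|_\infty\le\eta\Big\}.
\end{equation}
\begin{enumerate}
\item Optimal controls exist for all bounded, sufficiently regular coefficients
and all continuous costs if and only if $\lambda(\eta)\to0$ as $\eta\to0$
(Theorem \ref{main}). The state is then defined by continuous extension from
controls of bounded variation, and its modulus of continuity in $u$ is at most
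$C(\eta+\lambda(\eta))$. Thus the linear equation $dx=u\,d\gamma$ decides the
question for all the nonlinear ones.
\item For a $\mu$-H\"older ball the criterion is $\gamma\in W^{1-\mu,1}$
(Proposition \ref{holder}). For fractional Brownian motion of index $H$ (with
$H>1/4$ in dimension two or more) and controls with a concave modulus $\omega$,
it is $\int_0^1\omega(r)r^{H-2}dr<\infty$ (Proposition \ref{fbm}). There are
drivers of infinite $p$-variation for every $p$ which admit all Dini moduli.
\end{enumerate}
The general theorem uses more derivatives of $\sigma$ than \cite{MN,AC,CCI}:
three for a continuous real driver, and $\lfloor p\rfloor+4$ for a rough one.
For real drivers of H\"older index $\beta>1/2$, Theorem \ref{youngcase} shows
that the condition $\mu>1-\beta$ can be replaced by the exact one with no more
regularity than in \cite{MN}. We do not discuss dynamic programming.

The usual estimates are unavailable here, because $(u,g)$ is not assumed to be a
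rough path and because a bound on $\lambda$ is not a bound on local errors. We
convert it by duality into a summable decomposition of $\gamma$ along a binary
tree adapted to the control, and we propagate the nonlinear errors along that
tree. Several ingredients have precedents. Describing a metric on an arc by a
tree of subarcs goes back to Herron and Meyer \cite{HM}, and Freeman and
Gartland \cite{FG} use such trees to study Lipschitz functions. For H\"older
classes, Goldman and Trevisan \cite{GT} treat the supremum of $\int v\,dg$ as a
Kantorovich problem. The induction from small to large intervals is in the
spirit of Davie \cite{davie} and of non-commutative sewing \cite{FPM}. The
\emph{linear} pairing of H\"older functions with fractional Sobolev or Besov
functions is classical \cite{CKR,zahle,NR}; see \cite{FS} for critical
exponents.

Section 2 fixes the setting. Section 3 contains the main estimate, and Section 4
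the existence theorem and its converse. The criterion is made explicit in
Section 5, and Section 6 returns to the hypotheses of \cite{MN}.

\section{Flows and classes of controls}

Finite dimensional spaces carry the maximum norm. We write $C^k_b$ for the
bounded functions with bounded continuous derivatives up to order $k$, $\BV$ for
the functions of bounded variation, $\|\cdot\|_{p;I}$ for the $p$-variation norm
on an interval $I$, and $\osc_Iv=\sup_{s,t\in I}|v_t-v_s|$. If $v\in\BV$ and $f$
is continuous, $\int v\,df$ is a Riemann--Stieltjes integral, and integration by
parts gives
\begin{equation}\label{ibp}
\Big|\int_s^t(v-v_s)\,df\Big|\le\|v\|_{1;[s,t]}\,\osc_{[s,t]}f.
\end{equation}

In Sections 2 to 5 we are in one of the following situations.
\begin{itemize}
\item[(A)] $g:[0,T]\to\R$ is continuous, $\gamma=g-g_0$, and $\sigma\in C^3_b$.
\item[(B)] $g$ comes with a continuous weakly geometric $p$-rough path
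$\g=(1,\g^1,\dots,\g^N)$ over $\R^d$, where $p\ge1$ and $N=\lfloor p\rfloor$.
Then $\gamma_t=(\g^1_{0,t},\dots,\g^N_{0,t})$, and $\sigma\in C_b^{N+4}$.
\end{itemize}
A \emph{system} consists of dimensions $n,m\ge1$, a point $x_0$, a coefficient
$\sigma$ on $\R^n\times\R^m$ as above, a compact metric space $V$, and a bounded
continuous drift $b(t,x,a,\xi)$ which is Lipschitz in $(x,a)$ uniformly in
$(t,\xi)$. A time dependent $\sigma$ is covered by adding $t$ to the state.

The set $\V$ of relaxed controls consists of the measures $q_t(d\xi)dt$ on
$[0,T]\times V$, each $q_t$ being a probability. It is compact and metrizable
for weak convergence. The control $u$ is a right-continuous map from $[0,T)$ to
$[-1,1]^m$; other bounds reduce to this one by scaling.

Let $\Phi_{r,t}(a,y)$ be the value at time $t$ of the solution of
$dx=\sigma(x,a)dg$, $x_r=y$, with $a$ constant. In case (A) this means the flow
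of $\sigma(\cdot,a)$ at time $g_t-g_r$. Put $w_t=t$ in case (A) and
$w_t=t+\|\g\|^p_{p;[0,t]}$ in case (B). Then $\Gamma=(\gamma,w)$ is a continuous
path in some $\R^D$.

\begin{lemma}\label{flow}
The maps $(a,y)\mapsto(a,\Phi_{r,t}(a,y))$ are diffeomorphisms. Their
derivatives of orders $1$ to $3$, and those of their inverses, are uniformly
bounded. Moreover,
\begin{equation}\label{lipflow}
\|\Phi_{r,t}-\Phi_{r,s}\|_{C^3}\le C|\Gamma_t-\Gamma_s|,\qquad r\le s\le t.
\end{equation}
\end{lemma}
\pf{Lemma \ref{flow}} In case (A) everything follows from the variational
equations of an ordinary differential equation. In case (B) we regard $a$ as a
state variable with $da=0$. The first two assertions are then the flow theorem
of \cite[Chapter 11]{FV}, which also shows that the derivatives solve the
formally differentiated equations. Hence the jet $Z_t$ of order $3$ of the flow
at $(a,y)$ solves a rough equation. Its vector fields can be cut off so as to
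lie in $C_b^{N+1}$, because the derivatives stay bounded. For such an equation
the error of the step-$N$ Euler approximation on $[s,t]$ is at most
$C\|\g\|_{p;[s,t]}^{N+1}$ \cite[Chapter 10]{FV}. Therefore
$$|Z_t-Z_s|\le C\sum_{k=1}^N|\g^k_{s,t}|+C\|\g\|_{p;[s,t]}^{N+1}.$$
The sum is at most $C|\gamma_t-\gamma_s|$, since
$\g_{s,t}-1=\g_{0,s}^{-1}\otimes(\g_{0,t}-\g_{0,s})$. The last term is at most
$C(w_t-w_s)$, since $N+1>p$ and $\|\g\|^p_{p;I}$ is superadditive in $I$. \fin

For a step control $u$, equation (\ref{eq}) is solved by the usual flow
transformation \cite{doss,sussmann,DFG}. Its solution $x=x^{u,q}$ is the
continuous path such that, writing $x_t=\Phi_{r,t}(u_t,y_t)$ for $t\ge r$, one
has between the jumps of $u$
\begin{equation}\label{ode}
\dot y_t=\int_V\big(D_y\Phi_{r,t}(u_t,y_t)\big)^{-1}
b\big(t,\Phi_{r,t}(u_t,y_t),u_t,\xi\big)\,q_t(d\xi).
\end{equation}
By the flow property, if this holds for $r=0$ it holds for every $r$. The
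integrand in (\ref{ode}) is bounded, continuous, and uniformly Lipschitz in
$(u_t,y_t)$. Gronwall's lemma, applied on one step after another, gives:
\begin{itemize}
\item[(S)] for a fixed number of steps, $x^{u,q}\in C([0,T];\R^n)$ is a
continuous function of the jump times (which may coalesce), the values of $u$,
and $q$.
\end{itemize}

\begin{definition}\label{class}
A \emph{class} is a nonempty set $\K$ of right-continuous functions
$[0,T)\to[-1,1]$, closed in $L^1$, with the following two properties.
\begin{itemize}
\item[{\rm(K1)}] If $v^1,\dots,v^l\in\K$ and $v:[0,T)\to[-1,1]$ satisfies
$\osc_Iv\le\frac1l\sum_j\osc_Iv^j$ for every interval $I$, then $v\in\K$.
\item[{\rm(K2)}] For every $\eta>0$ there is $k(\eta)$ such that, for each
$v\in\K$, one can split $[0,T)$ into at most $k(\eta)$ intervals
$[t_i,t_{i+1})$ on which the oscillation of $v$ is at most $\eta$.
\end{itemize}
We put $\U=\K^m$, with the $L^1$ topology. We say that {\rm(L)} holds if the
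function {\rm(\ref{lambda})} tends to $0$ as $\eta\to0$, and we write
$\bar\lambda(\eta)=\eta+\lambda(\eta)$.
\end{definition}
A class is convex and symmetric by (K1), and compact by (K2). In particular
$\lambda(c\eta)\le c\lambda(\eta)$ for $c\ge1$, so $\lambda$ is finite under (L).
The basic examples are
$$\K_\omega=\{v:\ |v|\le1,\ |v_t-v_s|\le\omega(|t-s|)\},\qquad
\K_{\theta,W}=\{v:\ |v|\le1,\ \|v\|_{\theta;[0,T)}\le W\},$$
where $\omega$ is a modulus of continuity and $\theta\ge1$. For the second one,
(K2) is obtained by stopping each time $v$ has moved by $\eta/2$. On $\K_\omega$
the $L^1$ topology is the uniform one. The class $\K_{1,W}$ always satisfies
(L), since $\lambda(\eta)\le\eta\|f\|_{1;[0,T]}+(W+2)|\gamma-f|_\infty$ for
every smooth $f$.

We call \emph{gauge} a pseudo-metric $\rho$ on a subset of $\R$ such that
$\rho(s',t')\le\rho(s,t)$ whenever $s\le s'\le t'\le t$. We write
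$\rho(I)=\rho(s,t)$ for $I=[s,t]$, and $v\preceq\rho$ if
$|v_t-v_s|\le\rho(s,t)$ for all $s,t$.

\begin{lemma}\label{lin}
{\rm(a)} For $v\in\K$ and $\eta>0$ there is $\tilde v\in\K\cap\K_{1,4k(\eta)}$
with $|v-\tilde v|_\infty\le2\eta$.

{\rm(b)} Under {\rm(L)} there is a nondecreasing function $\eps$, with
$\eps(0+)=0$ and $\eps(t-s)\ge\osc_{[s,t]}\Gamma\ge t-s$, such that for
$v\in\K\cap\BV$ and $0\le s<t<T$,
$$\Big|\int_s^t(v-v_s)\,d\Gamma\Big|\le
\min\big\{\eps(t-s),\,C\bar\lambda(|v|_\infty)\big\}.$$
\end{lemma}
\pf{Lemma \ref{lin}} (a) Take the points $t_i$ of (K2) and the gauge
$\rho(I)=\osc_Iv$. Set $\tilde v_t=1\wedge\min_i(v_{t_i}+\rho(t_i,t))$. Then
$v\le\tilde v\le v+2\eta$ and $\tilde v\preceq\rho$, so $\tilde v\in\K$. Each
$\rho(t_i,\cdot)$ is monotone on both sides of $t_i$, so its variation is at
most $4$.

(b) The function $r\mapsto v_{(r\vee s)\wedge t}$ belongs to $\K$. Its integral
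over $[0,T]$ differs from the one to be estimated by at most $C|v|_\infty$. As
$w$ is monotone, this gives the second bound. Now apply that bound to
$(v-\tilde v)/2\in\K$, and (\ref{ibp}) to $\tilde v$. The integral is then at
most $C\bar\lambda(\eta)+4k(\eta)\osc_{[s,t]}\Gamma$ for every $\eta$, which
gives the first bound. \fin

\section{First step: when $u$ has bounded variation}

For a subdivision $\pi=(t_i)$ of $[0,T]$, let $u^\pi$ be the step control equal
to $u_{t_i}$ on $[t_i,t_{i+1})$. Limits in $\pi$ are taken along refinement.

\begin{thm}\label{bv}
Fix a system. For every control $u\in\BV$ and every $q\in\V$, the uniform limit
$x^{u,q}=\lim_\pi x^{u^\pi,q}$ exists. If $\K$ is a class satisfying {\rm(L)},
there is a constant $C$ such that
\begin{equation}\label{stab}
|x^{u,q}-x^{u',q}|_\infty\le C\,\bar\lambda(|u-u'|_\infty)
\end{equation}
for all $u,u'\in\U\cap\BV$ and $q\in\V$.
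\end{thm}
The point is that $C$ does not depend on the variation of $u$ and $u'$. The
proof rests on two lemmas about finite sequences.

Let $\rho$ be a gauge on $\{0,\dots,k\}$, $k\ge1$. For $f_1,\dots,f_k\in\R^D$
put
$$\|f\|_\rho=\sup\Big\{\Big|\sum_{i=1}^kf_i(v_i-v_{i-1})\Big|:\
v\in\R^{k+1},\ v\preceq\rho\Big\}.$$
We build a binary tree $\T$ of integer intervals, with root $[0,k]$ and leaves
$[i-1,i]$. If $I=[s,t]$ is not a leaf, let $\nu$ be the smallest index in
$\{s+1,\dots,t-1\}$ such that $\rho(\nu,t)\le\rho(I)/2$, or $\nu=t-1$ if there
is none. The children of $I$ are $I'=[s,\nu]$ and $I''=[\nu,t]$. Thus
\begin{equation}\label{split}
\rho(I'')\le\rho(I)/2\ \mbox{ unless $I''$ is a leaf},\qquad
\rho(i,t)\ge\rho(I)/2\ \mbox{ for }s<i<\nu.
\end{equation}

\begin{lemma}\label{tree}
There are vectors $c_I\in\R^D$, $I\in\T$, such that
$$f_i=\sum_{I\supset[i-1,i]}c_I\quad(1\le i\le k),\qquad
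\sum_{I\in\T}\rho(I)|c_I|\le10D\,\|f\|_\rho.$$
\end{lemma}
\pf{Lemma \ref{tree}} Suppose that $|v_t-v_s|\le\rho(s,t)$ for every
$[s,t]\in\T$. We claim that for $I=[s,t]\in\T$ and $i\in I$,
\begin{equation}\label{three}
|v_i-v_s|\le2\rho(I),\qquad|v_i-v_s|\le4\rho(s,i),\qquad
|v_t-v_i|\le6\rho(i,t).
\end{equation}
This is clear if $i$ is an endpoint, and we argue by induction on $t-s$, using
(\ref{split}). If $i\le\nu$, the first two bounds are inherited from $I'$. If
$\nu<i<t$, then $I''$ is not a leaf, so
$|v_i-v_s|\le\rho(I')+2\rho(I'')\le2\rho(I)$. In this case
$\rho(s,i)\ge\rho(I)-\rho(I'')\ge\rho(I)/2$, which gives the second bound. The
third is inherited from $I''$ if $i\ge\nu$. If $s<i<\nu$, we have
$|v_t-v_i|\le3\rho(I)\le6\rho(i,t)$.

Given $i<j$, the smallest $I\in\T$ containing both is either a leaf or satisfies
$i<\nu<j$. Applying (\ref{three}) in $I'$ and $I''$, we get $v\preceq10\rho$.

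Now let $D=1$. By linear programming duality, the minimum of $\sum\rho(I)|c_I|$
over all representations of $f$ equals the maximum of $\sum f_i(v_i-v_{i-1})$
under the constraints $|v_t-v_s|\le\rho(s,t)$, $[s,t]\in\T$. We have just seen
that this maximum is at most $10\|f\|_\rho$. For general $D$, treat each
coordinate separately. \fin

\begin{lemma}\label{nonlin}
Let $R_1,\dots,R_k\in C^2_b(\R^m\times\R^n;\R^n)$ satisfy
$$\|R_i\|_{C^2}\le\delta\le1/2,\qquad\|R_i-R_j\|_{C^2}\le L|f_i-f_j|.$$
Let $(a_i,y_i)_{0\le i\le k}$ be points such that $a\preceq\rho$, where
$\rho(0,k)\le M$, and put
$$d_i=y_i+R_i(a_i,y_i)-y_{i-1}-R_i(a_{i-1},y_{i-1}).$$
Then, with $C$ depending only on $L$, $M$ and the dimensions,
$$|y_k-y_0|\le2\delta+C\Big(\|f\|_\rho+\sum_{i=1}^k|d_i|\Big).$$
\end{lemma}
\pf{Lemma \ref{nonlin}} A Lipschitz map from a subset of $\R^D$ into a Banach
space extends to $\R^D$, its Lipschitz constant being multiplied by a factor
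depending only on $D$ \cite{JLS}. Apply this to $f_i\mapsto R_i$, and compose
with the radial retraction on the ball of radius $\delta$, which is
$2$-Lipschitz. We obtain a $C$-Lipschitz map $h\mapsto R^h$ from $\R^D$ to
$C_b^2$, with $R^{f_i}=R_i$ and $\|R^h\|_{C^2}\le\delta$.

The maps $P_{h,a}=\mathrm{id}+R^h(a,\cdot)$ are diffeomorphisms of $\R^n$ with
$2$-Lipschitz inverses. Put $\Theta_h^{a,a'}=P_{h,a}^{-1}\circ P_{h,a'}$, so that
$\Theta_h^{a,a''}=\Theta_h^{a,a'}\circ\Theta_h^{a',a''}$. Differentiating along
the segment from $a'$ to $a$ shows that $\Theta_h^{a,a'}$ is the time one map of
$$\frac{dy}{d\tau}=F_h\big(a'+\tau(a-a'),y\big)(a-a'),\qquad
F_h=-(\mathrm{Id}+D_yR^h)^{-1}D_aR^h.$$
The field $F$ is $C$-Lipschitz in $y$ and in $h$. For $|a-a'|\le M$, Gronwall's
lemma gives
\begin{equation}\label{theta}
\mathrm{Lip}(\Theta_h^{a,a'})\le e^{C|a-a'|},\qquad
|\Theta_h^{a,a'}-\Theta_{h'}^{a,a'}|_\infty\le C|a-a'|\,|h-h'|.
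\end{equation}

For $I=[s,t]\in\T$ let $e_I(h)=|\Theta_h^{a_s,a_t}(y_t)-y_s|$. By the
composition rule and (\ref{theta}),
$$e_I(h)\le e_{I'}(h)+e^{C\rho(I)}e_{I''}(h),\qquad
|e_I(h)-e_I(h')|\le C\rho(I)|h-h'|.$$
Take the vectors of Lemma \ref{tree}. Let $h_I$ be the sum of those attached to
$I$ and to its ancestors, and let $E_I=e_I(h_I)$. Then
\begin{equation}\label{rec}
E_I\le\big(E_{I'}+C\rho(I')|c_{I'}|\big)
+e^{C\rho(I)}\big(E_{I''}+C\rho(I'')|c_{I''}|\big).
\end{equation}
At a leaf $I=[i-1,i]$ we have $h_I=f_i$, hence $E_I\le2|d_i|$.

We iterate (\ref{rec}) from the root. A branch collects an exponential factor
only at the nodes $I_1\supset I_2\supset\cdots$ where it passes to the right
child. Since $I_{j+1}\subset I_j''$ and $I_{j+1}$ is not a leaf, (\ref{split})
gives $\rho(I_{j+1})\le\rho(I_j)/2$. The product of these factors is therefore
at most $e^{2CM}$, whatever the depth of the tree. Consequently
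$$E_{[0,k]}\le e^{2CM}\Big(C\sum_{I\in\T}\rho(I)|c_I|+2\sum_i|d_i|\Big).$$
We conclude by Lemma \ref{tree}, because $\Theta_h^{a,a'}$ moves points by at
most $2\delta$. \fin

\pf{Theorem \ref{bv}} Assume (L). Let $u,u'\in\U\cap\BV$ and
$\eta=|u-u'|_\infty>0$. Write $x,x'$ for the states associated with
$(u^\pi,q)$ and $(u'^\pi,q)$. We shall prove that, for all $\pi$ refining some
subdivision,
\begin{equation}\label{goal}
|x-x'|_\infty\le C\bar\lambda(\eta),
\end{equation}
where $C$ does not depend on $u,u',q,\pi$. This suffices. Indeed, applied to the
class $\K_{1,W}$, it gives (\ref{stab}) for the step controls of that class. If
$u\in\K_{1,W}^m$, then $u^\pi\in\K_{1,W}^m$ and $u^\pi\to u$ uniformly, so
$x^{u^\pi,q}$ converges. For a general class, (\ref{stab}) is then the limit of
(\ref{goal}).

Split $[0,T)$ into $l$ equal intervals and put $\eps_0=\eps(T/l)$. The integer
$l$ is fixed at the end, and until then the constants do not depend on it. We
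assume that $\pi$ contains the points $jT/l$, and we work on one of the
intervals, $[r,r')$.

\medskip
{\it An enlarged system}. Let $R_t(a,y)=\Phi_{r,t}(a,y)-y$. Write
$x_t=y_t+R_t(z_t)$ with $z_t=(u^\pi_t,y_t)$, and similarly for $x'$. Put
$\kappa=\eta+\sup_{[r,r')}|y-y'|$ and
$$A=\Big(u^\pi,u'^\pi,\frac{u^\pi-u'^\pi}\kappa\Big),\quad
Y=\Big(y,y',\frac{y-y'}\kappa\Big),\quad
X=\Big(x,x',\frac{x-x'}\kappa\Big).$$
Up to the order of the coordinates, $(A,Y)=(z,z',\zeta)$ with $|\zeta|\le1$. Fix
a smooth compactly supported map $\chi$ equal to the identity on the unit ball.
Treating $z,z',\zeta$ as independent variables, define
$$\widetilde R_t(z,z',\zeta)=\Big(R_t(z),\ R_t(z'),\
\int_0^1DR_t\big(z'+\tau(z-z')\big)\chi(\zeta)\,d\tau\Big).$$
Then $X_t=Y_t+\widetilde R_t(A_t,Y_t)$. By (\ref{lipflow}),
$\|\widetilde R_t-\widetilde R_s\|_{C^2}\le C|\Gamma_t-\Gamma_s|$. In particular
$\|\widetilde R_t\|_{C^2}\le C\eps_0$, which is at most $1/2$ for large $l$. By
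(\ref{ode}), $Y$ is $C$-Lipschitz between the points of $\pi$.

Let $r=t_0<\dots<t_k<r'$ be consecutive points of $\pi$. We shall apply Lemma
\ref{nonlin} to the maps $\widetilde R_{t_i}$, the points $(A_{t_i},Y_{t_i})$ and
the vectors $f_i=\Gamma_{t_i}-\Gamma_{t_k}$. Since $X$ is continuous at $t_i$,
we have $|d_i|\le2|Y_{t_i-}-Y_{t_{i-1}}|$, and so $\sum|d_i|\le C\eps_0$.

Let $\rho_0(I)$ be the mean of the oscillations on $I$ of the $2m$ coordinates
of $u$ and $u'$, and let
$$\rho=\rho_0+\kappa^{-1}(\rho_0\wedge\eta).$$
These are gauges, with $\rho_0\le2$ and $\rho\le3$. On the grid $(t_i)$ we have
$A\preceq2m\rho$.

\medskip
{\it Estimate of $\|f\|_\rho$}. Let $W$ bound the variations of $u$ and $u'$,
and let $o_\pi$ be $W$ times the largest oscillation of $\Gamma$ on an interval
of $\pi$. Suppose first that $v\preceq\rho_0$ on the grid. Extend it to $[0,T)$
by $\bar v_t=\min_i(v_i+\rho_0(t_i,t))\wedge\max_iv_i$. Then
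$\bar v\preceq\rho_0$, so its variation is at most $W$, and
$(\bar v-v_0)/2\in\K$ by (K1). Summation by parts and (\ref{ibp}) show that
$\sum f_i(v_i-v_{i-1})$ differs from $-\int_r^{t_k}(\bar v-v_0)d\Gamma$ by at
most $o_\pi$. Lemma \ref{lin}(b) gives
\begin{equation}\label{test}
\Big|\sum_if_i(v_i-v_{i-1})\Big|\le
C\min\big\{\eps_0,\,\bar\lambda(\max_i|v_i|)\big\}+o_\pi.
\end{equation}
Suppose now that $v\preceq\rho$, and put
$v^1_i=\min_j(v_j+\rho_0(t_j,t_i))$. Then $v^1\preceq\rho_0$ and
$0\le v-v^1\le\eta/\kappa$. Hence $v=v^1+(2+\kappa^{-1})v^2$, where
$v^2\preceq\rho_0$ and $|v^2|\le\eta$. We use the first bound in (\ref{test})
for $v^1$ and $2v^2$, and the second for $\kappa^{-1}v^2$. As soon as $\pi$ is
so fine that $(3+\eta^{-1})o_\pi\le\eps_0$, we obtain
$$\|f\|_\rho\le C\eps_0+C\bar\lambda(\eta)/\kappa.$$

{\it Conclusion}. Lemma \ref{nonlin} now yields
$|Y_t-Y_r|\le C\eps_0+C\bar\lambda(\eta)/\kappa$ at the points of $\pi$ in
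$[r,r')$, and hence on the whole of $[r,r')$. Multiplying the third component by
$\kappa$, and recalling that $y_r=x_r$ and $y'_r=x'_r$, we get
$$\kappa\le\eta+|x_r-x'_r|+C\eps_0\kappa+C\bar\lambda(\eta).$$
Fix $l$ such that $C\eps_0\le1/2$. Then
$\sup_{[r,r']}|x-x'|\le2\kappa\le4|x_r-x_r'|+C\bar\lambda(\eta)$, and
(\ref{goal}) follows after $l$ steps. \fin

For a Lipschitz control, $x^{u,q}$ is the usual solution. Indeed, the jumps of
$y$ produced by $u^\pi$ form an Euler scheme, which in the limit adds the term
$-(D_y\Phi_{r,t})^{-1}D_a\Phi_{r,t}\,\dot u_t$ to (\ref{ode}). The resulting
equation is the flow transformation of the equation for $(u,x)$ with drift
$(\dot u,b)$.

\section{Second step: when $u$ ranges over a class}

Theorem \ref{bv} defines the \emph{solution map} $(u,q)\mapsto x^{u,q}$ on
$(\U\cap\BV)\times\V$, whether or not (L) holds. By a \emph{continuous cost} we
mean
$$J(u,q)=\Psi(u,q,x^{u,q}),$$
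where $\Psi$ is a continuous real function on
$\U\times\V\times C([0,T];\R^n)$. For instance, if $\ell$ and $G$ are
continuous, one may take
$$\Psi(u,q,x)=\int_0^T\!\int_V\ell(t,x_t,u_t,\xi)\,q_t(d\xi)\,dt+G(x_T).$$

\begin{thm}\label{main}
Let the driver be as in {\rm(A)} or {\rm(B)}, and let $\K$ be a class. The
following assertions are equivalent.
\begin{itemize}
\item[{\rm(i)}] Condition {\rm(L)} holds.
\item[{\rm(ii)}] For every system, the solution map has a continuous extension
from $\U\times\V$ to $C([0,T];\R^n)$.
\item[{\rm(iii)}] For every system, the solution map has an extension to
$\U\times\V$, not assumed continuous, for which every continuous cost attains
its infimum.
\end{itemize}
When they hold, the continuous extension is unique and satisfies
{\rm(\ref{stab})} on all of $\U$.
\end{thm}
\pf{Theorem \ref{main}} (i)$\Rightarrow$(ii). By Lemma \ref{lin}(a),
$\U\cap\BV$ is dense in $\U$ for the uniform norm. This gives uniqueness.
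Together with Theorem \ref{bv}, it also gives an extension satisfying
(\ref{stab}). Let $(u^j,q^j)\to(u,q)$ in $\U\times\V$. We must show that
$x^{u^j,q^j}\to x^{u,q}$.

Assume first that $\K=\K_{1,W}$, and fix $\eta>0$. Sampling $u^j$ at the points
given by (K2) for its coordinates, we get a step control $s^j\in\U$ with at most
$mk(\eta)$ steps and $|s^j-u^j|_\infty\le\eta$. From any subsequence we can
extract another along which the jump times and the values converge. The limiting
step control $s\in\U$ satisfies $|s-u|\le\eta$ almost everywhere, hence
everywhere by right continuity. By (S) and (\ref{stab}),
$$\limsup_j|x^{u^j,q^j}-x^{u,q}|_\infty\le2C\bar\lambda(\eta)$$
along the extracted sequence. As $\eta$ is arbitrary, the convergence follows.

For a general class we repeat this argument, with $s^j$ replaced by the
approximation $\tilde u^j$ of Lemma \ref{lin}(a). These controls lie in the
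compact set $\U\cap\K_{1,4k(\eta)}^m$, and any limit point is uniformly within
$2\eta$ of $u$. The case just proved takes the place of (S).

(ii)$\Rightarrow$(iii). The set $\U\times\V$ is compact.

(iii)$\Rightarrow$(i). Suppose that (L) fails. Since $\K$ is convex and
symmetric, there are a coordinate $f$ of $\gamma$, a number $c>0$ and functions
$v^j\in\K\cap\BV$ such that $|v^j|_\infty\to0$ and $\int_0^Tv^jdf=c$. The path
$\gamma$ solves an equation $d\gamma=\Sigma(\gamma)dg$ with affine coefficients.
We add one coordinate $\bar x$, with $\bar x_0=0$ and
$d\bar x=u\,\Sigma^f(\gamma)dg$, where $\Sigma^f$ is the row corresponding to
$f$. Cutting off the coefficients away from the ranges of $\gamma$ and $u$, we
obtain a system with $m=1$ and $b=0$. For this system
$\bar x_T=\int_0^Tu\,df$, first for step controls and then for all $u\in\BV$.
The cost
$$J=\int_0^T|u_t|\,dt+|\bar x_T-c|$$
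tends to $0$ along $(v^j)$. Whatever the extension, a minimizer would have $J=0$
and hence $u=0$. But this control has cost $c$. \fin

\begin{corollary}\label{cor}
Fix a system, a class satisfying {\rm(L)}, and a continuous cost $J$, computed
with the continuous extension. Then $J$ attains its infimum on every nonempty
closed subset of $\U\times\V$. Its minimum on $\U\times\V$ equals its infimum
over the pairs for which $u\in\U\cap\BV$ and $q_t=\delta_{\xi_t}$, with $\xi$ a
step function.
\end{corollary}
\pf{Corollary \ref{cor}} The function $J$ is continuous on a compact set. The
indicated pairs are dense, by Lemma \ref{lin}(a) and by the chattering lemma
\cite{GH}, according to which ordinary step controls are dense in $\V$. \fin

Closed subsets allow for constraints such as $u_t\in U$ or $x_T\in F$, with $U$
and $F$ closed. If $\K$ consists of the constants, (L) is trivial. Thus the case
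where only the drift is controlled is included.

\section{Explicit forms of the criterion}

If $\gamma$ has finite $p$-variation and $1/p+1/\theta>1$, then $\K_{\theta,W}$
satisfies (L). Indeed, Young's inequality with an exponent $\theta'$ slightly
larger than $\theta$ gives $\lambda(\eta)\le C\eta^{1-\theta/\theta'}$. This
range contains the exponents of \cite{AC,CCI}; for continuous controls it can
also be reached by the Young pairing of \cite[Chapter 9]{FV}. The results below
go past it.

From now on $T=1$, which is a matter of scaling. For an interval $I$, let
$\Delta_If$ be the mean of $f$ on the right half $I^+$ minus its mean on the
left half $I^-$. Let $\tau_I$ be the tent function of height $1$ on $I$, so that
$\int\tau_I\,df=\Delta_If$. We use the Haar and Schauder expansions, as in
\cite{CKR}. A continuous $f$ is the uniform sum, taken level by level, of its
mean and of the functions $\frac12\Delta_If\,(1_{I^+}-1_{I^-})$, with $I$
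dyadic. For continuous $v\in\BV$, integration by parts therefore gives
\begin{equation}\label{haar}
\Big|\int_0^1v\,df\Big|\le2|v|_\infty\osc_{[0,1]}f
+\sum_{I=[s,t]\ \mathrm{dyadic}}
\Big|v_{(s+t)/2}-\frac{v_s+v_t}2\Big|\,|\Delta_If|.
\end{equation}
Put $S_k(f)=\sum|\Delta_If|$, the sum being over the dyadic intervals of length
$2^{-k}$.

\begin{lemma}\label{series}
If $\sum_k\omega(2^{-k})S_k(\gamma)<\infty$, then $\K_\omega$ satisfies
{\rm(L)}. Conversely, suppose that $\K_\omega$ satisfies {\rm(L)}, and let
$\alpha_k\ge0$ be such that $\sum_k\alpha_k\min(1,2^kr)\le C\omega(r)$ on
$[0,1]$. Then $\sum_k\alpha_kS_k(\gamma)<\infty$.
\end{lemma}
\pf{Lemma \ref{series}} By (\ref{haar}),
$\lambda(\eta)\le C\eta+\sum_k\min(\omega(2^{-k}),2\eta)S_k(\gamma)$, and the
first claim follows by dominated convergence. For the second, let $f$ be a
coordinate of $\gamma$ and put
$$v^j=\sum_{k\le j}\alpha_k\sum_{|I|=2^{-k}}\mathrm{sign}(\Delta_If)\,\tau_I.$$
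This function vanishes at $0$ and has modulus $2C\omega$. So $cv^j\in\K_\omega$
for some $c>0$ independent of $j$, and
$\sum_{k\le j}\alpha_kS_k(f)=\int v^jdf\le\lambda(1)/c$. \fin

\begin{prop}\label{holder}
Let $\omega(r)=Mr^\mu$, with $M>0$ and $0<\mu<1$. The assertions of Theorem
\ref{main} hold for $\K_\omega$ if and only if $\gamma\in W^{1-\mu,1}$, that is,
\begin{equation}\label{sob}
\int_0^1\!\int_0^1\frac{|\gamma_t-\gamma_s|}{|t-s|^{2-\mu}}\,ds\,dt<\infty.
\end{equation}
\end{prop}
\pf{Proposition \ref{holder}} By Lemma \ref{series} with $\alpha_k=2^{-k\mu}$,
(L) is equivalent to $\sum_I|I|^\mu|\Delta_I\gamma|<\infty$. The term indexed by
$I$ is at most four times the part of (\ref{sob}) over $I^-\times I^+$, and
these squares do not overlap. So (\ref{sob}) implies (L). Conversely, the
seminorm (\ref{sob}) of $1_{I^+}-1_{I^-}$ is at most $C|I|^\mu$, and we conclude
by the Haar expansion and Fatou's lemma. \fin

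For $g$ of H\"older index $\beta$, the condition $\mu>1-\beta$ of \cite{MN}
implies (\ref{sob}). If in addition $\beta>1/2$, our state is then the Young
solution used there, since both are limits along mollifications of the control
(see \cite[Lemma 3]{MN}).

\begin{prop}\label{fbm}
Let $g$ be a real fractional Brownian motion of index $H\in(0,1)$, or a
$d$-dimensional one of index $H>1/4$ with its canonical $p$-rough path,
$1/H<p<4$. Let $\omega$ be a concave modulus of continuity. If
$$\int_0^1\omega(r)\,r^{H-2}\,dr<\infty,$$
the assertions of Theorem \ref{main} hold almost surely for $\K_\omega$.
Otherwise they fail almost surely.
\end{prop}
\pf{Proposition \ref{fbm}} Put $\omega_k=\omega(2^{-k})$. The integral is finite
if and only if $\sum\omega_k2^{k(1-H)}$ is. The moment bounds
$\mathbb E|\g^i_{s,t}|^2\le C|t-s|^{2iH}$ \cite{CQ,FV} and Chen's relation give
$\mathbb E|\gamma_t-\gamma_s|\le C|t-s|^H$. Hence
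$\mathbb ES_k(\gamma)\le C2^{k(1-H)}$, and the first claim follows from Lemma
\ref{series}.

Suppose now that the series diverges. Let $s_k=2^{k+1}(\omega_k-\omega_{k+1})$,
$s_{-1}=0$, and $\alpha_k=2^{-k}(s_k-s_{k-1})$. By concavity $\alpha_k\ge0$. The
function $\sum_k\alpha_k\min(1,2^kr)$ is the linear interpolation of $\omega$ at
the points $2^{-j}$, so it is at most $\omega(r)$. Moreover,
$$\infty=\sum_j\omega_j2^{j(1-H)}
=\sum_k\alpha_k\sum_j\min(1,2^{k-j})2^{j(1-H)}
\le C\sum_k\alpha_k2^{k(1-H)}.$$
For a coordinate $f$ of $g$, the variable $\Delta_If$ is centered Gaussian, with
$\mathbb E|\Delta_If|=c_H|I|^H$ and $c_H>0$. So $Z=\sum\alpha_kS_k(f)$ has
infinite mean. If an event $B$ has positive probability, then
$\mathbb E(|\zeta|1_B)\ge c\,\mathbb E|\zeta|$ for every centered Gaussian
$\zeta$, with $c>0$ depending only on $\mathbb P(B)$. Thus $Z$ cannot be bounded
on $B$. Hence $Z=\infty$ almost surely, and (L) fails by Lemma \ref{series}.
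\fin

In particular, a modulus equivalent to $r^{1-H}(\log1/r)^{-a}$ near $0$ is
admissible exactly when $a>1$.

For other drivers the controls may be far less regular. Let
$g=\sum_{j\ge1}h_j\tau_{I_j}$, where the intervals $I_j$ do not overlap and
$h_j\downarrow0$. Then $|\int v\,dg|\le\sum h_j\osc_{I_j}v$ for $v\in\BV$, so
$\K_\omega$ satisfies (L) as soon as $\sum h_j\omega(|I_j|)<\infty$. With
$h_j=1/j$ and $|I_j|=cj^{-3/2}$, the driver is $2/3$-H\"older and has infinite
variation. With $h_j=1/\log(j+1)$ and $|I_j|=2^{-j}$, it has infinite
$p$-variation for every $p$. In both cases Corollary \ref{cor} applies whenever
$\int_0^1\omega(r)dr/r<\infty$, for instance when $\omega(r)=(\log1/r)^{-2}$
near $0$.

\section{When $g$ is H\"older of index $\beta>1/2$}

For such drivers and for H\"older balls, a direct argument dispenses with the
third derivative of $\sigma$ and with the boundedness of the coefficients.
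Consider
\begin{equation}\label{eqy}
dx_t=\sigma(t,x_t,u_t)\,dg_t+b(t,x_t,u_t)\,dt.
\end{equation}
We assume that $\sigma$ and $b$ are globally Lipschitz, and that the derivative
of $\sigma$ in $(x,u)$ exists and is Lipschitz in $(x,u)$, uniformly in $t$. By
interpolation this derivative is $1/2$-H\"older in $t$. For a Lipschitz control,
(\ref{eqy}) has a unique $\beta$-H\"older Young solution $x^u$ \cite{NR}.

\begin{thm}\label{youngcase}
Let $g$ be real and H\"older continuous of index $\beta\in(1/2,1)$. Let
$\U=\K_\omega^m$, where $\omega(r)=Mr^\mu$, $M>0$ and $0<\mu<1$. If
$g\in W^{1-\mu,1}$, then $u\mapsto x^u$ extends continuously from the Lipschitz
controls of $\U$ to $\U$, and every continuous function of $(u,x^u)$ attains its
infimum on each nonempty closed subset of $\U$. If $g\notin W^{1-\mu,1}$, both
conclusions fail for $dx=u\,dg$, whatever the extension.
\end{thm}
\pf{Theorem \ref{youngcase}} If $g\notin W^{1-\mu,1}$, the functions $v^j$ in
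the proof of Lemma \ref{series}, with $\alpha_k=2^{-k\mu}$, are Lipschitz and
have integrals tending to infinity. After division by these integrals they tend
to $0$ and have integral $1$. We conclude as in Theorem \ref{main}.

Assume that $g\in W^{1-\mu,1}$. Put $p=1/\beta$ and
$$W_\eta(I)=\int_I\!\int_I|g_t-g_s|\,\frac{\min(|t-s|^\mu,\eta)}{|t-s|^2}\,ds\,dt.$$
This is superadditive in $I$, and $W_\eta([0,1])\to0$ as $\eta\to0$. Let $v$ be
$1/2$-H\"older, with $\osc_Iv\le\min(|I|^\mu,\eta)+\varpi(I)^{1/2}$ for all $I$,
where $\varpi$ is superadditive. Inequality (\ref{haar}) extends to $v$ by
dyadic linear interpolation, and we apply it on an arbitrary interval $I$. The
first part of the oscillation contributes at most $4W_\eta(I)$, as in
Proposition \ref{holder}. By the Cauchy--Schwarz inequality, the second part
contributes at most $C2^{k(1/2-\beta)}\varpi(I)^{1/2}|I|^\beta$ at level $k$. We
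sum over $k$, and then over the intervals of a subdivision, to get
\begin{equation}\label{key}
\Big\|\int_0^\cdot v\,dg\Big\|_{p;I}\le
C\Big(\sup_I|v|+\varpi(I)^{1/2}\Big)|I|^\beta+CW_\eta(I).
\end{equation}

Let $u\in\U$ be Lipschitz and $x=x^u$. Apply (\ref{key}) to a constant multiple
of $\sigma(\cdot,x,u)$, with $\eta=1$ and $\varpi(I)=\|x\|_{2;I}^2$. For
$I=[s,t]$ this gives
$$\|x\|_{p;I}\le C(1+|x_s|+\|x\|_{p;I})|I|^\beta+CW_1(I).$$
Working on intervals of a fixed small length, we see that $\|x\|_{p;[0,1]}$ is
bounded independently of $u$.

Let $(u',x')$ be a second such pair and $\eta=|u-u'|_\infty$. Let $\sigma_1$ and
$\sigma_2$ be the means of $D_x\sigma$ and $D_u\sigma$ along the segment from
$(x'_t,u'_t)$ to $(x_t,u_t)$. They are bounded, and their oscillations on $I$
are at most $C(|I|^\mu+\varpi(I)^{1/2})$, where now
$\varpi(I)=|I|+\|x\|^2_{2;I}+\|x'\|^2_{2;I}$. We have
$d(x-x')=dP\,(x-x')+dQ$, with
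$$dP=\sigma_1\,dg+O(1)\,dt,\qquad dQ=\sigma_2\,(u-u')\,dg+O(\eta)\,dt.$$
The oscillation of $\sigma_2\,(u-u')$ on $I$ is at most
$C\min(|I|^\mu,\eta)+C\eta\varpi(I)^{1/2}$. So (\ref{key}) gives
$\|P\|_{p;[0,1]}\le C$ and $\|Q\|_{p;[0,1]}\le C(\eta+W_\eta([0,1]))$. Split
$[0,1]$ into a bounded number of intervals on which the $p$-variation of $P$ is
small. As $p<2$, Young's inequality on each of them yields
$$|x-x'|_\infty\le C\big(\eta+W_\eta([0,1])\big).$$
Thus $u\mapsto x^u$ is uniformly continuous on the Lipschitz controls. By
mollification these are dense in the compact set $\U$, and the theorem follows.
\fin

\end{document}
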